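# A sweep algorithm for exact local optimization of decomposed mixed integer programs with one coupling constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** Right-hand side allocation turns a mixed integer program with $N$ blocks and one coupling constraint into a nonconvex allocation problem. Tian, Liu and Yu gave a finite convergence theorem for an alternating method on this problem, with no polynomial bound. We assume that each block is convex once its integer variables are fixed, and that the block value functions are piecewise convex with $K$ concave kinks in total. From any feasible allocation, our algorithm finds an exact local minimizer of the allocation problem with no greater cost. After local preprocessing, it uses at most $4K+1$ sweeps, each a binary search, and at most one convex main problem. No nondegeneracy is required. Under the separation assumption of Tian, Liu and Yu, $K\le N(J-1)$, where $J$ bounds the number of integer choices per block. On a network of diameter $D$, all steps before the convex problem take $O(D(K+1)\log(N+K))$ expected rounds, with $O(1)$ real numbers per message. We also prove that the alternating method can take $2^{\Omega(N)}$ iterations, even under separation with $J=5$.

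**Keywords** mixed integer programming, decomposition methods, distributed optimization, local minimization

## 1 Introduction

Many mixed integer programming (MIP) problems consist of small blocks that compete for one resource. They include the knapsack problem, so global optimization is NP-hard. A natural substitute is to improve the best available solution until no small reallocation of the resource helps. This paper studies how much coordination among the blocks that requires.

Right-hand side allocation gives each block a share of the resource and optimizes the shares. Ref. [1] developed a distributed version for convex programs, and Ref. [2] treated mixed integer linear programs. Convexification gives solutions with bounded suboptimality [3,4], but these need not be locally optimal.

The closest work is that of Tian, Liu and Yu [5]. Assuming that the continuous and integer variables are additively separated, they showed that each block value function is piecewise convex. Their Algorithm 1 alternates between selecting integer variables and solving a convex main problem. Their Theorem 3 states that it reaches a locally optimal value in finite time without increasing the cost. The proof counts combinations of convex pieces, of which there can be $J^N$. The convergence statement for their distributed method is asymptotic.

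Finding a local minimizer is NP-hard for general quadratic programs [6], but some structured cases are tractable. Ref. [7] solved the strictly concave separable knapsack case, and Ref. [8] solved the indefinite separable quadratic case in $O(N\log^2N)$ steps. In both, each summand is convex or concave throughout its domain. Polynomial algorithms are also known for bilevel linear programs with one upper-level variable [9] and for quadratic programs with at most one negative eigenvalue [10]. The latter algorithm also does at least as well as a given starting point. For sums of minima of convex functions, Ref. [11] gave local search methods and optimality certificates. We know of no earlier polynomial bound for the problem of [5], where every summand may have many wells and the starting cost must not be exceeded.

This paper proves such a bound. Theorem 1 replaces up to $J^N$ convex main problems by at most $4N(J-1)+1$ binary searches and one convex main problem. It needs only finitely many convex pieces in place of separation, and it covers degenerate instances. Theorem 2 bounds the communication on a network. Theorem 3 shows that the method of [5] is exponential in the worst case, so a different algorithm is necessary.

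Several ideas are borrowed. Lemma 4 is a form of the return-point memory of hysteresis [12]. The cost test in our sweeps is inspired by the use of separators in local search [13]. Improving a given solution to a stable one parallels Nashification in scheduling games [14]. The lower bound uses the reset-and-repeat scheme known from $k$-means [15].

## 2 Preliminaries

### 2.1 Problem formulation

For $N\ge2$ agents, consider

$$
\min\ \sum_{i=1}^N f_i(x_i,y_i)\quad\text{s.t.}\quad \sum_{i=1}^N g_i(x_i,y_i)\le0,\qquad (x_i,y_i)\in X_i\times Y_i. \tag{1}
$$

The functions are real valued. Each $X_i$ is nonempty, compact and convex. Each $Y_i$ is a nonempty set of at most $J$ integer vectors, called *modes*.

**Assumption 1** (Convexity). For each mode $y_i$, the functions $f_i(\cdot,y_i)$ and $g_i(\cdot,y_i)$ are convex and continuous on $X_i$.

### 2.2 Decomposition of the MIP problem

As in [5], fix a penalty $M>0$ and define the subproblems

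$$
\hat p_i(w,y_i)=\min_{x_i\in X_i}\big\{f_i(x_i,y_i)+M\max(g_i(x_i,y_i)-w,0)\big\},\qquad
p_i(w)=\min_{y_i\in Y_i}\hat p_i(w,y_i). \tag{2}
$$

Each $\hat p_i(\cdot,y_i)$ is convex, nonincreasing and $M$-Lipschitz. The main problem is

$$
\min\ p(z)=\sum_i p_i(z_i)\quad\text{s.t.}\quad\sum_i z_i=0. \tag{3}
$$

Local optimality always refers to (3). We write $\hat p(z,y)=\sum_i\hat p_i(z_i,y_i)$.

### 2.3 Kinks of the function $p_i$

**Assumption 2** (Finite switching). For each $i$, the real line can be divided into finitely many intervals on which $p_i$ is convex.

The left and right derivatives $p_i^-$ and $p_i^+$ lie in $[-M,0]$. A *kink* of $p_i$ is a point $\theta$ with $p_i^-(\theta)>p_i^+(\theta)$. The function $p_i$ is convex on any interval with no interior kink. Let $K$ be the total number of kinks of $p_1,\dots,p_N$.

Assumption 2 holds for semialgebraic data, since the set on which a given mode is optimal is then a finite union of intervals. It also holds under the separation assumption of [5]. The next statement is essentially [5, Theorem 2].

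**Proposition 1.** Let Assumption 1 hold, and suppose that $f_i=\varphi_i(x_i)+\gamma_i(y_i)$ and $g_i=\psi_i(x_i)+\delta_i(y_i)$. Then Assumption 2 holds, and $K\le\sum_i(|Y_i|-1)\le N(J-1)$.

*Proof.* We have $\hat p_i(w,y)=\gamma_i(y)+h_i(w-\delta_i(y))$ for a convex function $h_i$. If $\delta_i(y')\ge\delta_i(y)$, then $\hat p_i(w,y')-\hat p_i(w,y)$ is nonincreasing in $w$. Number the modes in nondecreasing order of $\delta_i$. The largest optimal index is then nondecreasing in $w$, so it changes at most $|Y_i|-1$ times. ∎

Assumptions 1 and 2 are in force from now on.

**Proposition 2.** A feasible $z$ is a local minimizer of (3) if and only if

$$
p_i^+(z_i)\ge p_k^-(z_k)\qquad\text{for all } i\ne k. \tag{4}
$$

*Proof.* If (4) fails, a small transfer from $k$ to $i$ lowers the cost. Conversely, let $d\neq0$ be small with $\sum_jd_j=0$. By (4), there is a number $\mu$ with $\max_{d_k<0}p_k^-(z_k)\le\mu\le\min_{d_i>0}p_i^+(z_i)$. Convexity on each side of $z_j$ gives $p_j(z_j+d_j)\ge p_j(z_j)+\mu d_j$. Summing over $j$ completes the proof. ∎

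### 2.4 A piecewise linear overestimate of $p_i$

Let $\bar z$ be a feasible starting point of (3). Choose intervals $I_i=[l_i,u_i]$, with $l_i<u_i$, that contain $\bar z_i$ and all values of $g_i$. Then $p_i^-(l_i)=-M$ and $p_i^+(u_i)=0$. Put $Z=\{z\in\prod_iI_i:\sum_iz_i=0\}$.

The *critical values* are $-M$, $0$, and the one-sided derivatives at all kinks of all agents. Form a grid from these values and the midpoints of consecutive ones. The grid points and the open intervals between consecutive grid points partition $[-M,0]$ into at most $8K+5$ ordered *classes*.

Cut $I_i$ at its kinks and at $\bar z_i$. Inside each resulting interval $p_i^+$ is nondecreasing, and we cut again wherever its class changes. The closed segments of positive length so obtained are the *edges* owned by agent $i$, and their endpoints are *nodes*. The total number of edges is

$$
n\le(8K+5)(K+2N). \tag{5}
$$

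In the interior of an edge, $p_i^+$ stays in one class, called the class of the edge. The slope of the chord belongs to that class. If the edge $[w_1,w_2]$ has the open class $(c,c')$, convexity gives

$$
p_i^+\in[c,c')\ \text{ on }[w_1,w_2),\qquad p_i^-\in(c,c']\ \text{ on }(w_1,w_2]. \tag{6}
$$

Let $q_i$ interpolate $p_i$ linearly between nodes, and let $q(z)=\sum_iq_i(z_i)$. Then $q\ge p$ on $Z$ and $q(\bar z)=p(\bar z)$.

Rank all edges from $1$ to $n$ by increasing chord slope. Break ties by agent index, and then from left to right. We identify an edge with its rank. Along $I_i$, the rank can decrease only at a kink.

Let $a_i(w)$ and $b_i(w)$ be the ranks immediately to the right and to the left of $w$, respectively. Set $a_i(u_i)=+\infty$ and $b_i(l_i)=-\infty$.

**Definition 1.** A point $z\in Z$ is *stable* if $a_i(z_i)>b_k(z_k)$ for all $i\ne k$.

One convex problem turns a stable point into an exact local minimizer.

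**Lemma 1.** Let $z$ be stable, and suppose that (4) fails for the pair $i,k$. Then the edges $a_i(z_i)$ and $b_k(z_k)$ have the same open class $C$. For each $j$, let $S_j$ be the largest interval that contains $z_j$ and is a union of edges of class $C$. If there is none, let $S_j=\{z_j\}$. The problem

$$
\min\Big\{p(v):\ v_j\in S_j\ \text{for all } j,\ \ \sum_jv_j=0\Big\} \tag{7}
$$

is convex. Each of its solutions $z^*$ is a local minimizer of (3) with $p(z^*)\le p(z)$.

*Proof.* Since $p_i^+(z_i)<p_k^-(z_k)$, we have $z_i<u_i$ and $z_k>l_k$. Let $C$ and $C'$ be the classes of $a_i(z_i)$ and $b_k(z_k)$. By stability, $C$ is not below $C'$. On the other hand,

$$
\inf C\le p_i^+(z_i)<p_k^-(z_k)\le\sup C'.
$$

Hence $C=C'$ is an open interval $(c,c')$.

The interval $[c,c']$ contains only one critical value. By (6), no $S_j$ has an interior kink, so (7) is convex. Since $z$ is feasible for (7), we have $p(z^*)\le p(z)$.

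Write $S_j=[\alpha_j,\beta_j]$. As $\alpha_k<z_k$ and $z_i<\beta_i$, we have $\sum_j\alpha_j<0<\sum_j\beta_j$. Thus the numbers

$$
\mu=\max\{p_j^-(z_j^*):z_j^*>\alpha_j\},\qquad \mu'=\min\{p_j^+(z_j^*):z_j^*<\beta_j\}
$$

are well defined. Optimality, convexity and (6) give $c<\mu\le\mu'<c'$.

Suppose that $p_j^+(z_j^*)<\mu'$ for some $j$. Then $z_j^*=\beta_j<u_j$. The class to the right of $\beta_j$ is not above $C$, and it differs from $C$ by maximality of $S_j$. It is therefore below $C$, and $p_j^+(\beta_j)\le c$. There are two cases.

- If $\alpha_j<\beta_j$, then $c<p_j^-(\beta_j)\le\mu$. So $\beta_j$ is a kink with left derivative in $C$, although $C$ contains no critical value.
- If $S_j=\{z_j\}$, then $j\ne k$ and $a_j(z_j)<b_k(z_k)$, which contradicts stability.

Hence $p_j^+(z_j^*)\ge\mu'$ for all $j$. Exchanging left and right, with $i$ in place of $k$, gives $p_j^-(z_j^*)\le\mu$ for all $j$. Proposition 2 applies. ∎

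## 3 Algorithm and convergence analysis

It remains to find a stable point without increasing $q$. For $w\in I_i$ and an integer $t$, called a *level*, define

$$
U_i(w,t)=\min\{w'\ge w:a_i(w')>t\},\qquad L_i(w,t)=\max\{w'\le w:b_i(w')<t\}.
$$

Thus $U_i$ moves right along ranks at most $t$, and $L_i$ moves left along ranks at least $t$. For $z,z'\in Z$ and $1\le t\le n$,

$$
L_i(z_i,t)\le z_i'\le U_i(z_i,t)\ \text{ for all } i\quad\Longrightarrow\quad q(z')\le q(z). \tag{8}
$$

Indeed, if $\mu$ is the slope of edge $t$, then $q_i(z_i')-q_i(z_i)\le\mu(z_i'-z_i)$ for every $i$.

**Definition 2.** Let $z\in Z$, and let agent $\ell$ own edge $r$. The pair $(z,r)$ is a *state* with *leader* $\ell$ if

$$
b_j(z_j)<r<a_j(z_j)\qquad\text{for all }j\ne\ell.
$$

The state is *rising* if $b_\ell(z_\ell)\le r$, and *falling* if $a_\ell(z_\ell)\ge r$.

If a state is both rising and falling, then $z$ is stable. We call a state *unstable* if $z$ is not stable.

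**Lemma 2.** One binary search over the levels finds a rising or falling state $(z,r)$ with $q(z)\le q(\bar z)$.

*Proof.* For $0\le t\le n$, put $T_i(t)=U_i(\bar z_i,t)$ if $a_i(\bar z_i)\le t$, and $T_i(t)=L_i(\bar z_i,t+1)$ otherwise. Then

$$
b_i(T_i(t))\le t<a_i(T_i(t)),\qquad T_i(0)=l_i,\qquad T_i(n)=u_i.
$$

Moreover, $T_i(t-1)=T_i(t)$ unless $i$ owns edge $t$.

Binary search finds $r$ with $\sum_iT_i(r-1)\le0\le\sum_iT_i(r)$. Let $\ell$ own edge $r$. Set $z_j=T_j(r)$ for $j\ne\ell$, and $z_\ell=-\sum_{j\ne\ell}z_j$. For every $i$,

$$
L_i(\bar z_i,r)\le T_i(r-1)\le z_i\le T_i(r)\le U_i(\bar z_i,r).
$$

So $(z,r)$ is a state, and (8) gives the cost bound. The state is rising if $z_\ell>\bar z_\ell$ and falling if $z_\ell<\bar z_\ell$. If $z_\ell=\bar z_\ell$, then $T_\ell(r-1)\le\bar z_\ell$ forces $a_\ell(z_\ell)\ge r$, so the state is falling. ∎

Next we define a *sweep* from an unstable rising state $(z,r)$ with leader $\ell$. For $1\le t\le r$, the *trial point* $w(t)$ is

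$$
w_j(t)=L_j(z_j,t)\quad(j\ne\ell),\qquad w_\ell(t)=-\sum_{j\ne\ell}w_j(t)\ \ge z_\ell .
$$

Thus the other agents release resource and the leader takes it. A *trial* checks the following conditions in order. The level $t$ is *accepted* if all three hold, and *rejected* otherwise.

- **(A1)** $w_\ell(t)\le U_\ell(z_\ell,r)$.
- **(A2)** $q(w(t))\le q(z)$.
- **(A3)** $a_\ell(w_\ell(t))<\max_{j\ne\ell}b_j(w_j(t))$.

Level $r$ is accepted. Indeed, $w(r)=z$, and in a rising state every pair violating Definition 1 has $i=\ell$. Level $1$ is rejected, since the right side of (A3) is then $-\infty$.

Run a binary search on the bracket $[1,r]$, keeping its lower end rejected and its upper end accepted. This does not require acceptance to be monotone in $t$. **If there is a preceding state, its level is tested first.** The search ends at a level $s<r$ such that $s$ is rejected and $s+1$ is accepted.

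Let agent $k$ own edge $s$, and let $e_i$ denote the $i$th unit vector. The sweep returns $(z',s)$, where

$$
z'=w(s+1)+d\,(e_\ell-e_k),\qquad
d=\min\big\{U_\ell(w_\ell(s+1),s)-w_\ell(s+1),\ \ w_k(s+1)-w_k(s)\big\}. \tag{9}
$$

A sweep from a falling state is the mirror image of this procedure. Replace each $q_i(w)$ by $q_i(-w)$ and each rank $t$ by $n+1-t$, sweep, and transform back. This exchanges left with right, $L$ with $U$, and rising with falling. Lemmas 3 and 4 therefore also hold in mirrored form.

> **Algorithm 1** Sweep method
>
> **Require:** A feasible allocation $\bar z$.
> 1. Construct the edges. Obtain $(z^0,r_0)$ from Lemma 2 and set $m=0$.
> 2. While $z^m$ is not stable, sweep from $(z^m,r_m)$ to obtain $(z^{m+1},r_{m+1})$, and increase $m$ by one.
> 3. If $z^m$ satisfies (4), return it. Otherwise return a solution of (7).

**Lemma 3.** A sweep from an unstable rising state has the following properties.

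(a) $z'\in Z$ and $q(z')\le q(z)$. Moreover, $z_\ell\le z_\ell'\le U_\ell(z_\ell,r)$, and $L_j(z_j,s)\le z_j'\le z_j$ for $j\ne\ell$.

(b) If $z'$ is not stable, then $(z',s)$ is a falling state with leader $k\ne\ell$. In that case edge $s$ is contained in $[z_k',z_k]$, and its left endpoint is a kink.

*Proof.* Acceptance depends on $t$ only through $w(t)$, so $w(s)\ne w(s+1)$. For $j\ne\ell$, the $j$th coordinates differ exactly when $b_j(w_j(s+1))=s$. Hence $k\ne\ell$, and the two points differ only in coordinates $k$ and $\ell$.

At level $s+1$, condition (A3) now reads $a_\ell(w_\ell(s+1))<s$, so $d>0$. Condition (A1) and $s<r$ give $U_\ell(w_\ell(s+1),s)\le U_\ell(z_\ell,r)$. Also, (8) and (A2) give $q(z')\le q(w(s+1))\le q(z)$. This proves (a).

Each agent $j\ne\ell$ has either stayed at $z_j$ or moved left along ranks at least $s$. The last move of $\ell$ was to the right along ranks below $s$. Therefore

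$$
a_j(z_j')\ge s\quad(j\ne\ell),\qquad b_j(z_j')<s\quad(j\ne k). \tag{10}
$$

Suppose first that $d=w_k(s+1)-w_k(s)$. Then $z'=w(s)$, and also $b_k(z_k')<s$. By (a), this point satisfies (A1) and (A2). Since $s$ is rejected, (A3) fails. Different agents own different ranks, so $a_\ell(z'_\ell)>b_j(z'_j)$ for all $j\ne\ell$. Together with (10), this shows that $z'$ is stable.

Otherwise $a_\ell(z_\ell')>s$ and $b_k(z_k')\ge s$. By (10), $(z',s)$ is a falling state with leader $k$. If it is unstable, then it is not rising, so $b_k(z_k')>s$.

Edge $s$ has right endpoint $w_k(s+1)$, because $a_k(w_k(s+1))>s$. Hence agent $k$ has traversed the whole edge. The next edge to the left has a larger rank, so their common endpoint is a kink. ∎

The key fact is that once the oscillation of the levels begins to shrink, it keeps shrinking.

**Lemma 4.** Let $(z,r)$, $(z',s)$ and $(z'',r')$ be consecutive unstable states of Algorithm 1. Suppose that the first is rising and that $r'\le r$. Then level $s$ is rejected in the sweep from $(z'',r')$.

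*Proof.* Let $\ell$, $k$ and $i$ be the three leaders, in order. Let $w$ be the trial point at level $s$ in the first sweep, where $s$ was rejected. We first show that

$$
w_j\le z_j''\le z_j\quad(j\ne\ell),\qquad U_\ell(z_\ell'',r')\le U_\ell(z_\ell,r). \tag{11}
$$

Lemma 3(a) gives $w_j\le z_j'\le z_j$ for $j\ne\ell$. Now apply its mirror image to the second sweep.

- Agent $k$ moves left, but not beyond $L_k(z_k',s)=w_k$.
- An agent $j\ne k,\ell$ moves right, but not beyond $U_j(z_j',r')$. This is at most $z_j$, since $a_j(z_j)>r\ge r'$.
- Agent $\ell$ starts in $[z_\ell,U_\ell(z_\ell,r)]$ and moves right along ranks at most $r'$. No such motion can pass $U_\ell(z_\ell,r)$.

This proves (11). Suppose now that the third sweep accepts level $s$, with trial point $v$.

If $i\ne\ell$, then (A1) and (11) give

$$
w_i\le z_i''\le v_i\le U_i(z_i'',r')\le z_i .
$$

We have $a_i\ge s$ throughout $[w_i,z_i]$. However, (A3) requires $a_i(v_i)<\max_{j\ne i}b_j(v_j)<s$, a contradiction.

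If $i=\ell$, then (11) gives $v_j=L_j(z_j'',s)=w_j$ for every $j\ne\ell$, so $v=w$. By (11) and $q(z'')\le q(z)$, conditions (A1) and (A2) for the third sweep imply those for the first. Condition (A3) is the same in both. Thus the first sweep accepted $s$, again a contradiction. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold. For every $M>0$ and every feasible $\bar z$, Algorithm 1 returns a local minimizer $z^*$ of (3) with $p(z^*)\le p(\bar z)$. After Step 1, it performs at most $4K+1$ sweeps, each with $O(\log(N+K))$ trials, and solves at most one convex problem (7). Under the separation condition of Proposition 1, there are at most $4N(J-1)+1$ sweeps.

*Proof.* Suppose that the states with indices $0,\dots,\bar m$ are unstable. By Lemma 3, they are alternately rising and falling. The level drops after a rising state and increases after a falling state.

First, $r_{m+2}\ne r_m$ for $1\le m\le\bar m-2$. By symmetry, let state $m$ be falling with leader $k$. Edge $r_m$ lies to the right of $z_k^m$, and $z_k^{m+1}\le z_k^m$. If $r_{m+2}=r_m$, Lemma 3(b) would place the same edge to the left of $z_k^{m+1}$, which is impossible.

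Call an index $m$ in this range *inward* if $r_{m+2}$ lies strictly between $r_m$ and $r_{m+1}$. Suppose that $m$ is inward and $m+3\le\bar m$. By symmetry, let state $m$ be rising. The sweep from state $m+2$ tests $r_{m+1}$ first and, by Lemma 4, rejects it. Hence $r_{m+1}\le r_{m+3}<r_{m+2}$. Equality has been excluded, so $m+1$ is inward too.

Consequently, the levels of the falling states with positive index first decrease strictly and then increase strictly; either part may be empty. Each level therefore occurs at most twice. By Lemma 3(b), each is an edge whose left endpoint is a kink, and there are $K$ such edges. So there are at most $2K$ of these states.

The same bound holds for rising states. Thus $\bar m\le4K$, and there are at most $4K+1$ sweeps. Each uses at most $1+\lceil\log_2n\rceil$ trials, which is $O(\log(N+K))$ by (5).

By Lemmas 2 and 3, the final stable point $z$ satisfies $p(z)\le q(z)\le q(\bar z)=p(\bar z)$. Proposition 2 and Lemma 1 complete the proof. ∎

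The comparison with the starting cost also preserves feasibility in the original problem.

**Corollary 1.** Let Assumptions 1 and 2 hold. Suppose that, for every fixed $y$ for which (1) is feasible, its coupling constraint has a Lagrange multiplier. Let $M$ be sufficiently large, and let $(\bar x,\bar y)$ be feasible for (1). Start from an allocation with $\bar z_i\ge g_i(\bar x_i,\bar y_i)$ for all $i$. Then every solution $(x^*,y^*)$ of the subproblems (2) at $z^*$ is feasible for (1) and costs no more than $(\bar x,\bar y)$.

*Proof.* Write $f=\sum_if_i$ and $g=\sum_ig_i$. The convex function $\hat p(\cdot,y^*)$ majorizes $p$ and agrees with it at $z^*$. So $z^*$ minimizes it locally, and hence globally, subject to $\sum_iz_i=0$. Eliminating $z$ shows that $x^*$ minimizes

$$
F(x)=f(x,y^*)+M\max(g(x,y^*),0),
$$

and that $F(x^*)=p(z^*)\le f(\bar x,\bar y)$.

By compactness, there is $\eta>0$ such that $g(\cdot,y)\ge\eta$ for every infeasible mode vector $y$. If $M\eta>\max f-\min f$, then $y^*$ is not one of these. Let $\lambda$ be the multiplier and $f^*$ the optimal value for $y^*$. Then

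$$
f^*\ge F(x^*)\ge f^*+(M-\lambda)\max(g(x^*,y^*),0).
$$

Taking $M$ above the finitely many chosen multipliers gives $g(x^*,y^*)\le0$. ∎

In particular, any suboptimality guarantee for a feasible starting solution passes to the output.

**Corollary 2.** Suppose that the $p_i$ are given explicitly by $P$ convex quadratic or affine pieces in total. Let their coefficients and breakpoints, the intervals $I_i$ and the point $\bar z$ be rational. Then Algorithm 1, including (7), runs in strongly polynomial time.

*Proof.* We have $N,K\le P$, so $n=O(P^2)$. Each node is an input number or solves one linear equation. Every trial point and iterate has at least $N-1$ coordinates at nodes. Thus Steps 1 and 2 use polynomially many operations in $P$, on numbers of polynomial size.

For (7), use the standard multiplier search (see [16]). The minimizers of $p_j(w)-\mu w$ on $S_j$ form an interval whose endpoints are nondecreasing in $\mu$. Consider the $O(P)$ one-sided slopes at the ends of the pieces restricted to the $S_j$. Between consecutive slopes, each such interval is a single point that is affine in $\mu$.

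A binary search over these slopes, followed if necessary by one linear equation, gives $\mu$ for which the sum of the intervals contains zero. A common convex combination of their endpoints then solves (7). ∎

Now place the agents on a connected undirected graph of diameter $D$, with a designated root. In one synchronous round, each link carries $O(1)$ real numbers. Each agent initially knows only its index, its subproblem and $\bar z_i$. Local computation is exact and is not counted.

**Theorem 2.** Let Assumptions 1 and 2 hold. With randomized binary searches, all of Algorithm 1 except the solution of (7) takes $O(D(K+1)\log(N+K))$ expected rounds. The output guarantee and the sweep bound of Theorem 1 hold for all random choices. In the setting of Corollary 2, problem (7) is solved exactly in $O(D\log P)$ further expected rounds.

*Proof.* Build a breadth-first spanning tree in $O(D)$ rounds. A *pass* along the tree broadcasts, sums or selects $O(1)$ numbers in $O(D)$ rounds. The critical values are distributed in $O(K+1)$ passes, after which each agent constructs its own edges.

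Ranks are used only in comparisons. We may therefore represent an edge by its key, consisting of its slope, owner and position.

A trial needs two sums, one maximum and a test by the leader. Definition 1 and condition (4) can be checked from the two smallest right-hand values and the two largest left-hand values. Each of these operations takes $O(1)$ passes, as do the update (9) and each test in Lemma 2.

In a binary search, after the prescribed first test, choose a uniformly random key strictly inside the bracket, as in distributed selection [17]. This takes one pass, in which each agent forwards a count and a uniform sample from its subtree. With probability at least $1/2$, at most three quarters of the keys remain, whatever the result of the test. So each search takes $O(\log n)$ expected passes.

The lemmas and the sweep count do not depend on these choices. Theorem 1 and (5) give the first bound. The same random search, applied to the $O(P)$ slopes in Corollary 2, gives the second. ∎

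**Remark 1.** Theorems 1 and 2 bound coordination. Locating the kinks and nodes is local work whose cost depends on the blocks. Also, $J$ may be exponential in the number of integer variables of one block.

## 4 Worst-case comparison

Given $z(m)$, the alternating method [5, Algorithm 1] selects optimal modes $y(m)$ in (2). It then takes $z(m+1)$ to minimize $\hat p(\cdot,y(m))$ subject to $\sum_iz_i=0$. We compare the two methods on an explicit family of instances.

**Theorem 3.** For every $H\ge1$, there is a feasible instance of (1) with $N=2H+1$ and $J=5$ that satisfies Assumption 1 and the separation condition, together with a starting allocation, such that the following holds for all $M>2N$. The alternating method performs at least $5(2^H-1)$ iterations, each uniquely determined and each strictly lowering $p$. Algorithm 1 performs at most $24H+1$ sweeps.

*Proof.* **The agents.** Each agent has a scalar variable $x_i$, with $f_i=\varphi_i(x_i)+\gamma_i(y_i)$ and $g_i=x_i+\delta_i(y_i)$. The agents are $B_0$ and the pairs $A_\nu,B_\nu$ for $1\le\nu\le H$.

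| Agent | $X_i$ | Modes | $\delta_i$ |
|---|---|---|---|
| $B_0$ | $[-2,2]$ | $0$ | a constant |
| $A_\nu$ | $[-c_\nu,2]$ | $0,\dots,4$ | starts at $0$ and increases in steps of at least $2$ |
| $B_\nu$ | $[-2,c_\nu]$ | $0,1,2$ | starts at $0$ and decreases in steps of at least $2$ |

Set $c_0=2$. For $\nu\ge1$, let $c_\nu$ be the sum of all step sizes of $A_1,B_1,\dots,A_\nu,B_\nu$. The steps are chosen below.

The function $\varphi_i$ vanishes at zero and is linear on each side of zero. The right sides receive the slopes $-N,\dots,-1$ in the order

$$
A_1,B_0,A_2,B_1,\dots,A_H,B_{H-1},B_H. \tag{12}
$$

The left sides receive the slopes $-N-1,\dots,-2N$ in the order

$$
B_0,B_1,A_1,B_2,A_2,\dots,B_H,A_H. \tag{13}
$$

Thus $\varphi_i$ is convex. We have $\hat p_i(w,y)=\gamma_i(y)+h_i(w-\delta_i(y))$, where $h_i$ extends $\varphi_i$ with slope $-M$ on the left and slope $0$ on the right.

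Set $\gamma_i(0)=0$. Choose the other values so that modes $y$ and $y+1$ tie at $w=\delta_i(y)+1$ for $A_\nu$, and at $w=\delta_i(y)-1$ for $B_\nu$. At a tie, the two arguments of $h_i$ lie in $X_i$ on opposite sides of zero. So $\gamma_i$ does not depend on $M$, and the monotone difference of the two costs changes sign strictly at the tie.

The tie points are ordered, so they determine the best mode. At $w=\delta_i(y)+x$, it is unique in the following cases.

- If $x=0$, the agent keeps its mode.
- If $x=2$ for $A_\nu$, or $x=-2$ for $B_\nu$, the agent *advances* by one mode, unless it is in its last mode.
- If $x=-c_\nu$ for $A_\nu$, or $x=c_\nu$ for $B_\nu$, the agent *resets* to mode $0$.

**The signals.** For fixed modes, call $t=-\sum_i\delta_i(y_i)$ the *signal*. The convex main problem distributes $t$ among the variables $x_i=z_i-\delta_i(y_i)$. For $t\in\sum_iX_i$, its solution is unique because the slopes are distinct. It fills the right sides of the $X_i$ in the order (12) if $t>0$, and the left sides in the order (13) if $t<0$.

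Put

$$
\sigma_\nu=2\nu+\sum_{j=0}^{\nu-2}c_j,\qquad \tau_\nu=2\nu+\sum_{j=0}^{\nu-1}c_j .
$$

One iteration then has the following effects. Agents not listed keep their modes.

| Signal | Advance | Reset |
|---|---|---|
| $\sigma_\nu$ | $A_1,\dots,A_\nu$ | $B_1,\dots,B_{\nu-2}$ |
| $\tau_\nu$ | $A_1,\dots,A_\nu$ | $B_1,\dots,B_{\nu-1}$ |
| $-\tau_\nu$ | $B_1,\dots,B_\nu$ | $A_1,\dots,A_{\nu-1}$ |

**The recursion.** We choose the steps so that the following *run* $R_\nu$ occurs. It starts with $t=2$, with $A_1,\dots,A_\nu$ in mode $1$, and with $B_1,\dots,B_\nu$ in mode $0$. It lasts $5(2^\nu-1)$ iterations and ends with $t=\sigma_{\nu+1}$. Every iteration changes a mode. Agents of larger index keep their modes, whatever those modes and their step sizes are.

The run $R_0$ is empty, since $\sigma_1=2$. For $\nu\ge1$, we make the signal follow

$$
2\ \xrightarrow{R_{\nu-1}}\ \sigma_\nu\ \xrightarrow{A_\nu}\ -\tau_\nu\ \xrightarrow{B_\nu}\ \tau_\nu\ \xrightarrow{A_\nu}\ 2\ \xrightarrow{R_{\nu-1}}\ \sigma_\nu\ \xrightarrow{A_\nu}\ -\tau_\nu\ \xrightarrow{B_\nu}\ \sigma_{\nu+1}.
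$$

All these signals depend only on $c_0,\dots,c_{\nu-1}$. Each arrow labelled by an agent is one iteration. By the table, that agent is the only one of index at least $\nu$ to change mode. Choose its step so that the signal takes the next displayed value. Set the unused first step of $A_\nu$ equal to $2$.

These steps are admissible. Each required change of $t$ has the sign produced by the labelled agent and has size at least $\tau_\nu-2$. For $\nu\ge2$, agents of smaller index contribute at most $c_{\nu-1}$ in absolute value, while $\tau_\nu\ge c_{\nu-1}+4$. For $\nu=1$, they contribute nothing and $\tau_1=4$. So every step is at least $2$.

The successive signals $-\tau_\nu$ and $\tau_\nu$ put $A_1,\dots,A_{\nu-1}$ in mode $1$ and $B_1,\dots,B_{\nu-1}$ in mode $0$. The second run $R_{\nu-1}$ therefore starts correctly. The total length is $2\cdot5(2^{\nu-1}-1)+5=5(2^\nu-1)$.

**The start.** Choose the constant of $B_0$ so that the initial modes of $R_H$ give $t=2$. Start from $z_i=\delta_i(y_i)+x_i$, with $x_i=2$ for $B_0$ and $x_i=0$ otherwise. This solution is feasible for (1), and the initial modes are the unique best ones at this allocation.

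Each iteration of $R_H$ changes some mode to a strictly better one. Hence

$$
p(z(m+1))<\hat p(z(m+1),y(m))\le p(z(m)).
$$

Finally, Proposition 1 gives $K\le6H$, and Theorem 1 gives the bound on sweeps. ∎

**Remark 2.** Ties also matter for the alternating method. Take $N=2$, $X_i=[-2,2]$, $Y_i=\{-1,1\}$, $g_i=x_i+y_i$, $f_i=x_i^2-4(x_i+y_i)$ and $M\ge8$. For $|w|\le1$, we have $\hat p_i(w,y_i)=(w-y_i)^2-4w$.

The rule in [5] switches all tied agents together. Started at $z=0$ with $y=(1,1)$, it alternates between $(1,1)$ and $(-1,-1)$ and never leaves $z=0$. Yet $p(w,-w)=2(1-|w|)^2$ has a strict local maximum there. The local optimality statement of [5, Theorem 3] thus needs an additional condition on ties. Theorem 1 needs none.

## 5 Conclusion

For convex blocks with one coupling constraint and piecewise convex value functions, any feasible allocation can be improved to an exact local minimizer in at most $4K+1$ sweeps and one convex solve. The method is strongly polynomial for explicit piecewise convex quadratic value functions, and it can be distributed with short messages. The alternating method can need exponentially many iterations on the same class. We do not claim that the sweep bound is optimal. Smooth concave pieces and several coupling constraints are not covered.
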